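# A slow-fast auditory streaming circuit performs the sequential tests of Page and Wald

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ferrario and Rankin modelled auditory streaming with two neural populations coupled by fast excitation and slow delayed inhibition, and classified their responses to periodic tones. We ask which decision rule this circuit applies when the pitch difference fluctuates. We work in the limit of fast units and steep gain, with a delay shorter than the silent gap and than half a tone. For large pitch differences and an explicit interval of tone strengths, we prove that one unit's response latency sums the evidence without leak, and that segregation begins exactly at Page's CUSUM stopping time. The circuit is therefore a minimax optimal change detector for stimulus distributions whose log-likelihood ratio is proportional to its latency increment. Louder tones erase this memory. Near the limit, and for bounded fluctuations, we bound the time of segregation over an infinite horizon. In a second parameter range, with tones of unequal strength, the limiting circuit chooses between two conjugate response patterns by Wald's sequential probability ratio test. Both tests occur on open sets of parameters.

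## 1 Introduction

A listener who hears interleaved sounds must decide whether they come from one source or two. When the sounds fluctuate this is a sequential statistical problem, since waiting makes the decision more reliable. Here we show that a circuit proposed for tracking periodic rhythms can solve such a problem optimally.

### 1.1 Auditory streaming and evidence accumulation

A sequence ABAB… of two tones is heard as one stream or two, depending on the presentation rate and the pitch difference $df$ [1]. Bregman proposed that the split follows a gradual accumulation of evidence [2]. The models in [3,4] represent this idea with explicit accumulator variables.

The circuit of Ferrario and Rankin [5] has no such variable. Its only slow variables are two inhibitory synapses, which every full response resets to saturation. Its 1:1 locked states were classified in [5], cycle-skipping states were studied in [6], and its symmetry-breaking bifurcations were continued numerically in [7]. These works concern periodic inputs. Stochastic modulation of $df$ is suggested at the end of [5], for a model enlarged by a competition stage. We ask what the circuit decides without that stage, and how good its decisions are.

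### 1.2 Existing models of optimal decisions

Wald's sequential probability ratio test is optimal for choosing between two distributions [8]. Page's CUSUM test [9] is optimal for detecting a change from one to the other [10,11]. Both require a sum that does not leak.

Linear mutual inhibition models approach Wald's test when leak and inhibition are large and equal [12], which imposes an equation on the parameters. Hysteretic integrators avoid such tuning at the price of ignoring weak inputs [13,14]. For changing environments, Yu found a resemblance between the Bayesian detector and an integrate-and-fire neuron [15], and rate equations were designed to reproduce an ideal observer in [16].

We obtain both tests as limits of an existing nonlinear circuit, on open parameter sets and for arbitrarily weak evidence. We know of no earlier result of this kind. The optimality of the tests themselves is classical, and we cite it.

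### 1.3 Theoretical framework

In the circuit, the onset of one unit fixes the offset of the other, and this offset fixes the next onset of the first. A time shift passes around this loop unchanged. Related ideas include integration by oscillator phase [17], logarithmic coding by spike timing [18], and the growing latency that precedes a dropped heartbeat [19]. A drift of onset times also appears in the Supplementary Material of [5], where it rules out three degenerate states at long delays.

### 1.4 Outline

Sections 2 and 3 give the model and an example. Sections 4 and 5 determine the response to one tone. Section 6 derives Page's rule, Section 7 its statistical consequences, and Section 8 Wald's rule. The parameter restrictions are in Remark 2.1 and Theorem 7. The two technical lemmas are proved in the Supplementary Material.

## 2 The mathematical model

The circuit of [5] is

$$
\begin{aligned}
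\tau\dot u_A&=-u_A+G\big(au_B-bs_B(t-D)+i_A(t)\big),\\
\tau\dot u_B&=-u_B+G\big(au_A-bs_A(t-D)+i_B(t)\big),\\
\dot s_j&=G(u_j)(1-s_j)/\tau-s_j/\tau_i,\qquad j=A,B.
\end{aligned}\tag{1}
$$

Here $a\ge0$ and $b,D,\tau,\tau_i>0$. The gain $G$ is either the Heaviside function with threshold $\theta\in(0,1)$ or a nondecreasing Lipschitz function with values in $[0,1]$. For the Heaviside gain we allow any value in $[0,1]$ at the threshold, and our estimates hold for every absolutely continuous solution. Solutions start at rest, with all variables zero on $[-D,0]$, and remain in $[0,1]^4$. The argument of $G$ in a unit's equation is called its *drive*.

### 2.1 Model inputs

Tone $n\ge0$ occupies $[nTR,\,nTR+TD]$. Even tones are A tones and odd tones are B tones. During a tone the unit of the same name, the *leader*, receives input $c$. The other unit, the *follower*, receives input $d\ge0$, which decreases with $df$. Between tones both inputs vanish.

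Tones $2k$ and $2k+1$ form *pair* $k$. Until Section 8 the strength $c$ is fixed, and both tones of pair $k$ have $d=d_k$.

A unit *responds* to tone $n$ if its activity exceeds $\theta$ somewhere in $[nTR,(n+1)TR]$. The time from $nTR$ to this crossing is its *latency*. Following [5], a pair with four responses is *integrated*, and a pair in which each unit responds only to its own tone is *segregated*. We call a pair with three responses *ambiguous* ("bistable" in [5]).

For $x>\theta$ define the *recovery time*

$$L(x)=\tau_i\log\frac{b}{x-\theta}.$$

When positive, it is the time for which saturated inhibition must decay before an input $x$ overcomes it. Indeed,

$$x-be^{-r/\tau_i}-\theta=(x-\theta)\big(1-e^{(L(x)-r)/\tau_i}\big).\tag{2}$$

**Remark 2.1 (Parameter restrictions).** Throughout we assume

- $(V_1)$ $\;2D<TD<TR-D$.

In Sections 6 and 7 we also assume

- $(V_2)$ $\;c>\theta$ and $L(c)<TR-TD-D$;
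- $(V_3)$ $\;a+d_k>\theta$ and $L(a+d_k)>TR-D$ for all $k$.

Condition $(V_2)$ lets each unit answer its own tone at once. Condition $(V_3)$ makes the pitch difference too large for integration. The bounds on $L$ are the inequalities $C_3^->\theta$ and $C_5^+<\theta$ of [5].

**Definition 2.1 (SOFT and LOUD tones).** A tone is SOFT if $L(c)>TD-2D$ and LOUD if $L(c)<TD-2D$.

The short-delay analysis of [5] assumes $c-b\ge\theta$, that is $L(c)\le0$. Under $(V_1)$ those tones are LOUD.

## 3 A motivating example

Take the parameters of the analytical van Noorden diagram in [5], at 10 Hz:

$$a=1,\quad b=2,\quad\theta=0.5,\quad\tau_i=0.2,\quad D=0.01,\quad TD=0.03,\quad TR=0.1.\tag{3}$$

Lower $c$ from the value $5$ used there to any value in $[2,2.4]$. The tones are then SOFT and satisfy $(V_2)$.

Suppose B answers an A tone with latency $y<D$. Its inhibition turns A OFF at time $y+D$, so the inhibition that B receives starts to decay at $y+2D$. Unit A is silent during the next B tone. Hence B is ready for the following A tone at time $y+2D+L(a+d)$. Measured from the onset of that tone, this time is $y+\xi(d)$, where

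$$\xi(d)=L(a+d)+2D-2TR=\tau_i\log\frac{a+d_*-\theta}{a+d-\theta},\qquad d_*=\theta-a+be^{-2(TR-D)/\tau_i}.\tag{4}$$

The latency cannot be negative. Nor can it exceed $D$, because fresh inhibition from A arrives then. For (3) we have $d_*\approx0.313$, and this rule gives the following responses.

| Pair $k$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|---|
| $d_k$ | 0.30 | 0.33 | 0.29 | 0.32 | 0.30 | 0.30 | 0.33 |
| $\xi(d_k)$, ms | 3.3 | −4.1 | 5.8 | −1.7 | 3.3 | 3.3 | −4.1 |
| Latency of B at the A tone, ms | 3.3 | 0 | 5.8 | 4.1 | 7.4 | none | none |

The largest pitch difference, in pair 3, does not cause segregation. A smaller one does in pair 6, because of the pairs that preceded it. The next sections make this argument rigorous.

## 4 Fast dynamics

**Definition 4.1 (Sharpness).** System (1) is *$\varepsilon$-sharp* if

$$\tau\le\tau\log(1/\tau)\le\varepsilon,\qquad G(\theta-\varepsilon)\le\tau^2,\qquad G(\theta+\varepsilon)\ge1-\tau^2 .$$

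A unit is ON if $u\ge1-2\varepsilon$ and OFF if $u\le2\varepsilon$.

For small $\tau$ the Heaviside gain allows $\varepsilon=\tau\log(1/\tau)$. The sigmoid $[1+e^{-\lambda(x-\theta)}]^{-1}$ allows $\varepsilon=\max\{\tau,2/\lambda\}\log(1/\tau)$. From now on (1) is $\varepsilon$-sharp and $\varepsilon$ is sufficiently small. We write $x^+=\max\{x,0\}$.

**Lemma 1 (Switching and decay).** Let $t_1\le t_2$.

1. A unit whose drive is at least $\theta+\varepsilon$ on $(t_1,t_2)$ is ON on $[t_1+\varepsilon,t_2]$. A unit whose drive is at most $\theta-\varepsilon$ there is OFF on $[t_1+\varepsilon,t_2]$, and on all of $[t_1,t_2]$ if it is OFF at $t_1$.
2. If a unit is ON on $[t_1,t_2]$, then $s=1-O(\varepsilon)$ on $[t_1+2\varepsilon,t_2]$.
3. We always have $s(t_2)\ge s(t_1)e^{-(t_2-t_1)/\tau_i}$. If the unit is OFF on $[t_1,t_2]$, the two sides differ by at most $\tau\tau_i$.
4. Two units that are OFF remain OFF as long as, for each of them, input minus inhibition is at most $\theta-(1+3a)\varepsilon$.

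The proof is in Supplementary Material 10.1.

## 5 Dynamics during one active tone interval

Place the onset of a tone at time $0$, and denote the leader and follower by $\ell$ and $f$. We record the synaptic variables before and after the tone through *OFF times* $\omega_j,\omega_j'\in[-\infty,\infty)$, defined by

$$s_j(-D)=e^{-(-D-\omega_j)/\tau_i},\qquad s_j(TR-D)=e^{-(TR-D-\omega_j')/\tau_i}.$$

The incoming OFF times for the next tone are thus $\omega_j'-TR$. Set

$$p=\big(\omega_f+D+L(c)\big)^+,\qquad q=\max\{p,\ \omega_\ell+D+L(a+d)\},\qquad m=\min\{q+D,\ TD\}.\tag{5}$$

**Lemma 2 (One tone).** Suppose that both units are OFF on $[-D,0]$, that

$$\theta<a+d\le c,\qquad L(a+d)>TD-2D,\qquad p+D<TD,$$

and that $p=0$ or $d<\theta$. Then the leader responds, both units are OFF on $[TR-D,TR]$, and

$$m-O(\varepsilon)\le\omega_\ell'\le TD+O(\varepsilon),\qquad \omega_f\le\omega_f'\le TD+O(\varepsilon).\tag{6}$$

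Moreover, there is a constant $K$ with the following properties.

1. If $q\ge p+D+K\varepsilon$, the follower does not respond and $\omega_\ell'=TD+O(\varepsilon)$. If also $\omega_f\ge-TR$, then $\omega_f'=\omega_f+O(\varepsilon)$.
2. If $q\le p+D-K\varepsilon$, the follower responds with latency $q+O(\varepsilon)$, and $\omega_f'=p+D+O(\varepsilon)$. For a SOFT tone $\omega_\ell'=m+O(\varepsilon)$. For a LOUD tone with $p=0$, $\omega_\ell'=TD+O(\varepsilon)$.

The constants and the required smallness of $\varepsilon$ are uniform when $c$ is bounded and the strict inequalities, including that of Definition 2.1, hold with a fixed margin.

The proof is in Supplementary Material 10.2. Between the two cases the follower may respond so briefly that its synapse is only partly charged. The bounds (6) cover such responses too. The condition $\omega_f\ge-TR$ holds at every tone after the first, by (6), since the follower was the previous leader.

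## 6 Responses to a modulated pitch difference

Write $\xi_k=\xi(d_k)$ and $M=TD-D$, so that $M>D$. Define $Y_0=0$ and, for $k\ge1$,

$$Y_k=\xi_k+\begin{cases}Y_{k-1}^+&\text{if the tones are SOFT and }Y_{k-1}<D,\\ M&\text{otherwise.}\end{cases}\tag{7}$$

**Theorem 3 (Limiting response).** Assume $(V_1)$–$(V_3)$, with SOFT or LOUD tones. Fix $n$ and suppose $Y_k\ne D$ for $k\le n$. For sufficiently small $\varepsilon$ and every $k\le n$:

- if $Y_k<D$, pair $k$ is ambiguous, and B responds to the A tone with latency $Y_k^++O(\varepsilon)$;
- if $Y_k>D$, pair $k$ is segregated.

*Proof.* The assumptions give $L(a+d_k)>L(c)$ and $L(a+d_k)>TD-2D$. By (6), each incoming OFF time is at most $TD-TR+O(\varepsilon)$, so $(V_2)$ gives $p=0$. By induction, Lemma 2 applies to every tone.

Let $y_k=\omega_A+D+L(a+d_k)$ at the A tone of pair $k$. For this tone $q=y_k^+$, and $y_0=-\infty$. Let $x_k=\omega_A'-D$ after the same tone.

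Suppose that $k\ge1$ and that case 1 of Lemma 2 held at the B tone of pair $k-1$. That tone moved the OFF time of A by only $O(\varepsilon)$, so

$$y_k=x_{k-1}+\xi_k+O(\varepsilon).\tag{8}$$

It also left B with OFF time $TD+O(\varepsilon)$, which the intervening A tone cannot move earlier. Hence the value of $q$ at the B tone of pair $k$ satisfies

$$q\ge TD-2TR+D+L(a+d_k)-O(\varepsilon)=M+\xi_k-O(\varepsilon).\tag{9}$$

For any $k\ge0$, if case 2 holds at the A tone of pair $k$, then B enters the B tone with OFF time $D-TR+O(\varepsilon)$. At that tone

$$q=2D-TR+L(a+d_k)+O(\varepsilon),\tag{10}$$

which exceeds $D$ by a fixed margin because of $(V_3)$.

We now show by induction that $y_k^+=Y_k^++O(\varepsilon)$ and that case 1 holds at each B tone. The first claim holds for $k=0$.

If $Y_k<D$, case 2 holds at the A tone, and (10) gives case 1 at the B tone. Here $x_k=Y_k^++O(\varepsilon)$ for SOFT tones, because $2D<TD$, and $x_k=M+O(\varepsilon)$ for LOUD tones.

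If $Y_k>D$, case 1 holds at the A tone and $x_k=M+O(\varepsilon)$. Since $M+\xi_k\ge Y_k>D$, (9) gives case 1 at the B tone.

In each situation (8) and (7) give $y_{k+1}=Y_{k+1}+O(\varepsilon)$. ∎

For LOUD tones the fate of a pair $k\ge1$ depends on $d_k$ alone. For SOFT tones the first segregated pair is given by Page's rule. To include perturbations of this rule, define for real $\delta$

$$W_0^\delta=0,\qquad W_k^\delta=(W_{k-1}^\delta)^++\xi_k-\delta,\qquad N(\delta)=\inf\{k\ge1:W_k^\delta\ge D+\delta\}.\tag{11}$$

Then $N=N(0)$ is *Page's stopping time* with increments $\xi_k$ and threshold $D$, and $Y_k=W_k^0$ for $k\le N$. Let $N^\varepsilon$ be the index of the first segregated pair in system (1) itself.

**Definition 6.1 (Admissible range).** A compact set $J\subset[0,\infty)$ is *admissible* if $a+d>\theta$ and $\xi(d)>2D-TD$ for all $d\in J$.

Such values satisfy $(V_3)$. For the parameters (3), the range $J=[0,0.35]$ is admissible.

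**Theorem 4 (Infinite horizon).** Assume $(V_1)$ and $(V_2)$, let the tones be SOFT, and let $J$ be admissible. There is a constant $C$ such that, for sufficiently small $\varepsilon$ and every sequence $(d_k)$ in $J$,

$$N(-C\varepsilon)\le N^\varepsilon\le N(C\varepsilon).$$

All pairs before $N^\varepsilon$ are ambiguous, and all pairs from $N(C\varepsilon)$ onwards are segregated.

*Proof.* We keep the notation of the previous proof. The constants in Lemma 2 are now the same for all tones. Case 1 holds at the first B tone by (10). It holds at each later one by (9) and induction, since $M+\xi$ exceeds $D$ by a fixed margin on $J$. So A never responds to a B tone, and (8) holds for all $k\ge1$.

Take $\delta=C\varepsilon$ with $C\ge K$ large. From (6), case 2 and (8) we obtain

$$
\begin{aligned}
y_k&\ge\min\{y_{k-1}^+,M\}+\xi_k-\delta&&\text{always},\\
y_k&\le y_{k-1}^++\xi_k+\delta&&\text{if }y_{k-1}\le D-\delta .
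\end{aligned}
$$

By induction the second inequality gives $y_k\le W_k^{-\delta}<D-\delta$ for $k<N(-\delta)$. These pairs are therefore ambiguous.

For $1\le k\le N(\delta)$ we have $(W_{k-1}^\delta)^+<D+\delta<M$, so the first inequality gives $y_k\ge W_k^\delta$ by induction. If $k=N(\delta)$ is finite, then $y_k\ge D+\delta$ and the pair is segregated.

Finally, $y_k\ge D+\delta$ implies $x_k=M+O(\varepsilon)$. Hence $y_{k+1}=M+\xi_{k+1}+O(\varepsilon)\ge D+\delta$, and segregation persists. ∎

## 7 Link with quickest change detection

Let independent observations indexed by $k\ge1$ have law $P_0$ for $k<\nu$ and law $P_1$ for $k\ge\nu$, where $\nu$ is unknown. Write $\mathbb E_\nu$ for expectation, with $\nu=\infty$ meaning no change. A stopping time $T$ is judged by its mean time to a false alarm and its worst-case delay:

$$\mathcal F(T)=\mathbb E_\infty T,\qquad \mathcal D(T)=\sup_{\nu\ge1}\ \operatorname{ess\,sup}\ \mathbb E_\nu\big[(T-\nu+1)^+\mid\text{observations before }\nu\big].$$

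Let $P_0\neq P_1$ be mutually absolutely continuous. Put $Z=\log(dP_1/dP_0)$ and $\mathcal I=\int Z\,dP_1$. We use two classical results.

- **Moustakides [11].** If $Z$ has no atoms, Page's time with increments $Z_k$ and any positive threshold minimises $\mathcal D$ among all stopping times whose $\mathcal F$ is at least its own.
- **Lorden [10].** If $\mathcal I<\infty$, then $\inf\{\mathcal D(T):\mathcal F(T)\ge\gamma\}\sim(\log\gamma)/\mathcal I$ as $\gamma\to\infty$.

In this section $d_0$ is fixed. If solutions of (1) are not unique, we consider any choice for which $N^\varepsilon$ is a stopping time.

Both $\mathcal F$ and $\mathcal D$ are monotone in $T$. Also $\mathcal D(N(\delta))=\mathbb E_1N(\delta)$, because (11) is monotone in its starting value and is therefore slowest when started from zero.

**Theorem 5 (Optimal segregation).** Assume the hypotheses of Theorem 4. Let $P_0$ be a law on $J$ under which $\xi$ has a bounded density, has negative mean, and is positive with positive probability. There is a unique $\kappa>0$ for which $dP_1=e^{\kappa\xi}\,dP_0$ is a probability law. For a change in the law of $d_k$ from $P_0$ to $P_1$:

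1. every stopping time $T$ with $\mathcal F(T)\ge\mathcal F(N)$ satisfies $\mathcal D(T)\ge\mathcal D(N)$;
2. $\mathcal F(N^\varepsilon)=\mathcal F(N)+O(\varepsilon)$ and $\mathcal D(N^\varepsilon)=\mathcal D(N)+O(\varepsilon)$.

Since $\xi$ increases with $df$, the change being detected is a shift towards larger pitch differences.

*Proof.* The function $\kappa\mapsto\int e^{\kappa\xi}dP_0$ is strictly convex. It equals $1$ with negative slope at zero and tends to infinity as $\kappa\to\infty$. This determines $\kappa$. Now $Z=\kappa\xi$, so $N$ is Page's time with increments $Z_k$ and threshold $\kappa D$. Claim 1 follows from [11].

By Theorem 4, both $N$ and $N^\varepsilon$ lie between $N(-\delta)$ and $N(\delta)$, where $\delta=C\varepsilon$. For claim 2 it therefore suffices to show

$$\mathbb E\,[N(\delta)-N(-\delta)]=O(\delta)\tag{12}$$

when the $d_k$ are i.i.d. with either law. Under both laws $\xi$ has a density bounded by some $\beta$, and $\Pr(\xi>2\eta)>0$ for some $\eta>0$.

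If $\delta\le\min\{\eta,D/2\}$, a run of $\lceil2D/\eta\rceil$ increments above $2\eta$ stops $N(\delta)$ from any state. Given any past, the time remaining until $N(\delta)$ thus has a geometric tail, uniformly in $\delta$. So the left side of (12) is at most a constant times $\Pr(N(-\delta)<N(\delta))$.

We have $|W_n^{\pm\delta}-W_n^0|\le n\delta$. The event $N(-\delta)=n<N(\delta)$ therefore forces $|W_n^0-D|\le(n+1)\delta$. Conditioning on the first $n-1$ observations gives

$$\Pr\big(N(-\delta)<N(\delta)\big)\le\sum_{n\ge1}2\beta(n+1)\,\delta\,\Pr\big(N(\delta)\ge n\big)=O(\delta).\qquad∎$$

Theorem 5 finds the detection problem that suits a given circuit. Conversely, one set of circuit parameters serves every problem with bounded $Z$, given a suitable input code, even when false alarms must be exponentially rare.

**Theorem 6 (Rare false alarms).** Assume $(V_1)$, $(V_2)$, SOFT tones and $d_*>0$. Let $P_0\ne P_1$ be laws on any observation space with bounded log-likelihood ratio $Z$. Set $d_0=d_*$ and encode observation $k$ by

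$$a+d_k-\theta=(a+d_*-\theta)\,e^{-Z_k/(\kappa\tau_i)} .$$

If $\kappa\to\infty$ and $\kappa\varepsilon\to0$, then

$$\log\mathcal F(N^\varepsilon)\sim\kappa D,\qquad \mathcal D(N^\varepsilon)\sim\frac{\log\mathcal F(N^\varepsilon)}{\mathcal I}.$$

Thus system (1) attains Lorden's bound.

*Proof.* By (4), $\xi_k=Z_k/\kappa$. For large $\kappa$ all $d_k$ lie in one admissible neighbourhood of $d_*$. Theorem 4 then applies with a fixed $C$, and $\delta=C\varepsilon$ satisfies $\kappa\delta\to0$.

The time $N(\delta)$ is at most the first time that $\sum_{k\le n}(Z_k-\kappa\delta)$ reaches $\kappa(D+\delta)$. Wald's identity gives

$$\mathcal D(N^\varepsilon)\le\frac{\kappa(D+\delta)+\sup Z}{\mathcal I-\kappa\delta}=(1+o(1))\frac{\kappa D}{\mathcal I}.$$

Fix $\mu\in(0,1)$. By Jensen's inequality $\int e^{\mu Z}dP_0<1$, so eventually $\int e^{\mu(Z+\kappa\delta)}dP_0\le1$. Moreover,

$$\kappa W_n^{-\delta}=\max_{1\le j\le n}\sum_{k=j}^n(Z_k+\kappa\delta).$$

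Suppose there is no change. Apply the maximal inequality for nonnegative supermartingales to the exponentials of $\mu$ times these sums, read backwards from $n$. It gives

$$\Pr(W_n^{-\delta}\ge D-\delta)\le\rho:=e^{-\mu\kappa(D-\delta)}.$$

Hence $\Pr(N(-\delta)\le n)\le n\rho$, and

$$\mathcal F(N^\varepsilon)\ge\sum_{n\ge0}(1-n\rho)^+\ge\frac1{2\rho}.$$

Since $\mu<1$ is arbitrary, $\log\mathcal F(N^\varepsilon)\ge(1-o(1))\kappa D$. Lorden's theorem gives $\log\mathcal F(N^\varepsilon)\le(1+o(1))\,\mathcal I\,\mathcal D(N^\varepsilon)$. Together with the bound on the delay, this proves both claims. ∎

**Remark 7.1 (LOUD tones are poor detectors).** For LOUD tones the limiting rule stops at the first observation in the set $E=\{\xi\ge2D-TD\}$. If $P_0(E)>0$, then $\mathcal F=1/P_0(E)$ and $\mathcal D=1/P_1(E)\ge e^{-\sup Z}\mathcal F$. For bounded $Z$, raising $c$ past $\theta+be^{-(TD-2D)/\tau_i}$ thus replaces a delay logarithmic in $\mathcal F$ by one that is at least linear.

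## 8 Tones of unequal strength

We now give the A tones fixed inputs $(c,d)$, and the B tone of pair $k$ inputs $(c',d_k)$. We assume that $c$, $c'$, $a+d$ and $a+d_k$ exceed $\theta$, and define

$$g=L(a+d)+D-TR,\qquad h=L(c)+3D-TR,$$

$$\zeta_k=L(c)+L(a+d_k)+4D-2TR,\qquad S_k=\zeta_0+\dots+\zeta_k .$$

**Theorem 7 (Choice between conjugate patterns).** Assume $(V_1)$ and

$$d<\theta,\qquad 0<g<\zeta_0<h<D,\qquad TD-2D<L(c')<TR-TD-D,$$

with $2D-TD<\zeta_k<D$ for all $k$. Let $N_W=\inf\{k:S_k\notin(g,h)\}$, and suppose that $N_W$ is finite and $S_{N_W}\notin\{g,h\}$. Over any fixed number of pairs and for sufficiently small $\varepsilon$, the pairs $k<N_W$ are integrated, and:

1. if $S_{N_W}>h$, then in every pair $k\ge N_W$ unit B responds to both tones and A only to its own;
2. if $S_{N_W}<g$, then pair $N_W$ is integrated, and in every later pair A responds to both tones and B only to its own.

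*Proof.* The assumptions give

$$L(a+d)>L(c)>TR-3D>TD-2D,\qquad L(a+d_k)>TR-TD>L(c').$$

So all tones are SOFT. By (6), B tones have $p=0$. A tones have $p\le p_*+O(\varepsilon)$, where $p_*=TD-2D+h<TD-D$. Lemma 2 therefore applies to every tone.

We compute with $\varepsilon=0$. This suffices because the updates are Lipschitz, there are finitely many of them, and each comparison of $q$ with $p+D$ below is strict. Measuring OFF times from the onset of the preceding tone, (5) becomes

$$
\begin{aligned}
\text{A tone:}\quad&p=(\omega_B-2D+h)^+,&&q=\max\{p,\ \omega_A+g\},\\
\text{B tone:}\quad&p=0,&&q=(\omega_B+\zeta_k-h)^+ .
\end{aligned}
$$

*Before the decision.* Suppose both units answer the A tone of pair $k$, with $p=p_k$. This holds for $k=0$, with $p_0=0$. Then $\omega_B=p_k+D$, so the B tone has $q=(p_k+\zeta_k+D-h)^+$. Unit A responds to it if $p_k+\zeta_k<h$ and misses it if $p_k+\zeta_k>h$.

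If A responds, then $\omega_A=D$ and $\omega_B=q+D$. Since $h<D$, the next A tone has

$$p_{k+1}=(p_k+\zeta_k)^+,\qquad q=\max\{p_{k+1},D+g\}.$$

Unit B responds to it if $p_{k+1}>g$ and misses it if $p_{k+1}<g$. By induction $p_k+\zeta_k=S_k$ for $k\le N_W$, and the first miss occurs as stated.

*After A misses a B tone.* Here $\omega_B=TD$ and $\omega_A\le TD-TR<-D$. The next A tone has $p=q=p_*$, so both units respond and $\omega_B=p_*+D$. The next B tone has $q=TD-D+\zeta_k>D$, so A misses again.

*After B misses an A tone.* Here $\omega_B\le TD-TR<-D$. The next B tone has $q=0$, so both units respond and $\omega_A=\omega_B=D$. The next A tone has $p=0$ and $q=D+g>D$, so B misses again. ∎

The hypotheses can be met. Change $a$ to $1.5$ in (3), and take $c=1.85$, $d=0.27$ and $c'=2.2$. Then $g\approx0.8$ ms and $h\approx8.6$ ms, and $\zeta_k$ vanishes at $d_k\approx0.33$.

**Remark 8.1 (Wald's test).** Fix $d_0$, and let $d_1,d_2,\dots$ be i.i.d. with one of two distinct laws satisfying $dP_1/dP_0=e^{\kappa\zeta}$, where $\kappa>0$. Then $\kappa(S_k-S_0)$ is the log-likelihood ratio, so the limiting circuit performs a sequential probability ratio test. By the Wald–Wolfowitz theorem [8], it minimises the mean number of observations under both laws, among tests with finite mean sample sizes and error probabilities no larger than its own.

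## 9 Discussion

### 9.1 Models of neural competition

When evidence is stored in a firing rate, the factor multiplying past evidence depends on the coupling strengths and must be tuned to one. In (7) this factor is one throughout an open parameter region. Saturation makes the inhibition decay from the same level each time, and the absence of self-inhibition keeps the response of B to its own tone from disturbing the stored latency. Small parameter changes alter the increment $\xi$ and the threshold $D$. They change which pairs of distributions are tested optimally, but introduce no leak.

### 9.2 Predictions

For SOFT tones, the latency of the off-frequency response should change from pair to pair by an amount independent of its current value, unless it returns to zero. The response should vanish when the latency reaches the inhibitory delay. For constant $d<d_*$ the limiting circuit produces $\lceil D/\xi(d)\rceil$ ambiguous pairs before segregating, whereas with LOUD tones it produces only one.

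### 9.3 Conclusion

In the slow-fast limit and in the parameter ranges above, the streaming circuit accumulates evidence in the timing of its responses and carries out two classical optimal tests. Our estimates require $TD>2D$ and switching errors small compared with the latency increments. They do not cover the parameters fitted to behavioural data in [5], where $\tau$ is comparable to $TD$, and they do not include internal noise. How much accumulation survives in those settings remains open.

## 10 Supplementary Material

### 10.1 Proof of the switching and decay lemma

Sharpness gives $e^{-\varepsilon/\tau}\le\tau\le\varepsilon$. We take $\varepsilon$ so small that $3\varepsilon<\min\{\theta,1-\theta\}$.

1. A drive of at most $\theta-\varepsilon$ gives $\tau\dot u\le-u+\tau^2$. Hence $u(t)\le e^{-(t-t_1)/\tau}+\tau^2$ and $u(t)\le\max\{u(t_1),\tau^2\}$. For a drive of at least $\theta+\varepsilon$, apply the same argument to $1-u$.
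2. While the unit is ON, $v=1-s$ satisfies $\dot v\le-v/(2\tau)+1/\tau_i$. After time $2\varepsilon$ this gives $v\le\tau+2\tau/\tau_i$.
3. We always have $\dot s\ge-s/\tau_i$. While the unit is OFF we also have $\dot s\le\tau-s/\tau_i$.
4. As long as both activities are at most $3\varepsilon$, both drives are at most $\theta-\varepsilon$. By part 1 the activities are then at most $2\varepsilon$, so by continuity neither can reach $3\varepsilon$. ∎

### 10.2 Proof of the one-tone lemma

We write $\langle t_1,t_2\rangle$ for an interval $[t_1+C\varepsilon,\,t_2-C\varepsilon]$. The constant $C$, like those in $O(\varepsilon)$, may increase from step to step. None of these constants depends on $K$, which is chosen last.

By Lemma 1(3), for $t\ge0$,

$$s_j(t-D)\ge e^{-(t-D-\omega_j)/\tau_i},\tag{13}$$

with equality up to $O(\varepsilon)$ if unit $j$ is OFF on $[-D,t-D]$. The same lemma gives $\omega_j'\ge\omega_j$ and two rules, valid for $0\le t_1\le TR-D$:

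- if $s_j(t_1)=1-O(\varepsilon)$, then $\omega_j'\ge t_1-O(\varepsilon)$;
- if unit $j$ is OFF on $[t_1,TR-D]$, then $\omega_j'\le t_1+O(\varepsilon)$.

*Step 1: neither unit starts early.* If $p>0$, then $d<\theta$. In that case (2) and (13) give $c-bs_f(t-D)\le\theta-(1+3a)\varepsilon$ for $0\le t\le p-O(\varepsilon)$. By Lemma 1(4), both units are OFF until $p-O(\varepsilon)$. For $p=0$ this holds by hypothesis.

If $q>p$, the follower's drive is at most $a+d-bs_\ell(t-D)$. By (2) and (13), this is at most $\theta-\varepsilon$ for $0\le t\le q-O(\varepsilon)$. In all cases the follower is thus OFF until $\min\{q-O(\varepsilon),TR\}$.

*Step 2: the leader responds.* By Step 1, (13) for $j=f$ is an equality up to $O(\varepsilon)$ when $t\le m-O(\varepsilon)$. The leader's drive during the tone is at least $c-bs_f(t-D)$, so by (2) it is at least $\theta+\varepsilon$ on $\langle p,m\rangle$. Since $m\ge p+D$, Lemma 1 shows that the leader is ON on a nonempty interval $\langle p,m\rangle$, and that

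$$s_\ell(t)\ge(1-O(\varepsilon))\,e^{-(t-m)^+/\tau_i}\qquad\text{for }t\ge p+O(\varepsilon).\tag{14}$$

In particular $\omega_\ell'\ge m-O(\varepsilon)$.

*Step 3: both units stop.* Let $p+D+O(\varepsilon)\le t\le TD+\varepsilon$. Since $m\ge D$, (14) bounds the follower's drive above by

$$a+d-be^{-(TD-2D)/\tau_i}+O(\varepsilon).$$

This is below $\theta$ by a fixed margin, because $L(a+d)>TD-2D$. So the follower is OFF on $[p+D+O(\varepsilon),\,TD+\varepsilon]$. As $p+D<TD$, this interval contains $(TD,TD+\varepsilon]$, where the leader's drive is therefore at most $2a\varepsilon$.

Both units are thus OFF at $TD+\varepsilon$, and by Lemma 1(4) they stay OFF until $TR$. Since $TD+\varepsilon<TR-D$, this proves the assertions up to and including (6).

*Step 4: case 1.* For $K$ large, the intervals on which the follower is OFF in Steps 1 and 3 overlap. The follower is then OFF on $[-D,TR]$. Step 2 now applies with $TD$ in place of $m$, so $\omega_\ell'=TD+O(\varepsilon)$. Also

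$$s_f(TR-D)=e^{-(TR-D-\omega_f)/\tau_i}+O(\varepsilon).$$

If $\omega_f\ge-TR$ the exponential is bounded below, and taking logarithms gives $\omega_f'=\omega_f+O(\varepsilon)$.

*Step 5: the follower in case 2.* By Step 1, (13) for $j=\ell$ is an equality up to $O(\varepsilon)$ when $t\le p+D-O(\varepsilon)$. On $\langle q,p+D\rangle$ the tone is present and the leader is ON. The follower's drive there is

$$a+d-be^{-(t-D-\omega_\ell)/\tau_i}+O(\varepsilon),$$

which is at least $\theta+\varepsilon$ by (2). For $K$ large, this interval is long enough for parts 1 and 2 of Lemma 1 to apply. The follower therefore responds with latency $q+O(\varepsilon)$, and

$$s_f(t)\ge(1-O(\varepsilon))\,e^{-(t-p-D)^+/\tau_i}\qquad\text{for }t\ge q+O(\varepsilon).\tag{15}$$

Together with Step 3, this gives $\omega_f'=p+D+O(\varepsilon)$.

*Step 6: the leader in case 2.* Suppose the tone is SOFT. For $q+D+O(\varepsilon)\le t\le TD$ the follower is OFF, and (15) bounds the leader's drive above by

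$$c-be^{-(TD-2D)/\tau_i}+O(\varepsilon)<\theta-\varepsilon .$$

On $(TD,TR)$ the drive is at most $2a\varepsilon$. Hence the leader is OFF on $[m+O(\varepsilon),TR]$, and $\omega_\ell'=m+O(\varepsilon)$.

Suppose instead that the tone is LOUD and $p=0$. The follower is OFF from $D+O(\varepsilon)$ onwards, so $s_f(t-D)\le e^{-(t-2D)/\tau_i}+O(\varepsilon)$ for $2D\le t\le TD$. Since $L(c)<TD-2D$, (2) shows that the leader's drive is at least $\theta+\varepsilon$ on an interval of fixed length ending at $TD$. Hence $s_\ell(TD)=1-O(\varepsilon)$ and $\omega_\ell'=TD+O(\varepsilon)$. ∎
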